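# Stay Linear, Overfit Anyway: One Greedy Step Can Fit All the Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Greedy feature engineering with Orthogonal Least Squares (OLS) scores each candidate by its exact reduction in training error. Leng, Ghosh and Motani argue that this score is reliable because a linear selector has no capacity with which to inflate it. Their analysis of the score covers the first step. We ask what remains of the guarantee at later steps, and determine the worst case to first order. Let the response consist of $n$ independent Gaussians, and fix $p$ candidate features before drawing it. Suppose that $t\to\infty$ and $t=o(\min\{n,p\})$. A standard counting argument shows that no $t$ features explain more than a fraction $(1+o(1))\Phi$ of the variance, where $\Phi=1-(t/p)^{2t/n}$. We prove that OLS can collect this entire amount **in a single step**, after earlier steps that together explain only $o(\Phi)$. The direction added at that step is the orthogonalized form of one feature specified in advance. Consequently, there are dictionaries on which one greedy step explains a fraction $1-o(1)$ of pure noise if and only if $p/n\to\infty$.

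## 1. Introduction

The statistical case for linear feature selectors has a gap: it is made for the first feature, while the algorithms run for many steps. Leng, Ghosh and Motani [12] bound the error of an estimated feature gain by the Rademacher complexity of the selection model. For a linear selector they argue that this term disappears, an effect they call *Rademacher collapse*. This motivates their method LinFE, which adds symbolic features one at a time by OLS [5], also known as forward stepwise regression.

After the first step, however, each candidate is orthogonalized against features that were chosen by looking at the response. **How large a gain can one step of a greedy linear selector report on pure noise?**

When $\log p\ll n$, the first step reports at most about $2\log(p)/n$. The first $t$ steps together report at most about $2t\log(p/t)/n$. One might expect greed to keep each step near the smaller figure, since an unusually good feature should have been taken earlier. Known examples of late jumps do not settle the matter, because they design the response and the features together.

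We show that a single step can attain the larger figure, including its constant. The construction rests on three ideas:

1. **Recording through near-ties:** Choosing among $m$ almost identical features records about $\log m$ nats of information about the noise, while fitting almost none of the noise recorded.
2. **Hiding behind a silent direction:** The losers of a near-tie normally have large gains at the next step. We suppress them with labels along a direction in which the residual nearly vanishes. The labels add, so one further step cancels many of them.
3. **Coherent release:** A shared coordinate gives all the recordings the same sign. One late step then fits them all at once.

**Related Work.** Appendix A compares the result with earlier bounds and credits the ideas we borrow.

## 2. Theoretical Limits of Greedy Linear Selectors

### 2.1. Feature Gain Beyond the First Step

We identify a feature with its vector of values on the $n$ training points. We write $P_V$ for the orthogonal projection onto $V$. Logarithms are natural.

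**Definition 1 (Feature Gain and the OLS Path)** *For a response $y\in\mathbb R^n$, a subspace $V$ and a feature $g$, put $\tilde g=(I-P_V)g$ and*
$$\widehat\Delta(g\mid V)=\frac1n\frac{\langle y,\tilde g\rangle^2}{\|\tilde g\|^2},$$
*with value $0$ if $\tilde g=0$. Given a finite dictionary $\mathcal G$, OLS starts from $V_0=\{0\}$. At step $r$ it selects any $g_r\in\mathcal G$ maximizing $\widehat\Delta(\cdot\mid V_{r-1})$ and sets $V_r=V_{r-1}+\mathbb Rg_r$. The maximum is denoted $\widehat\Delta_r$.*

An intercept or fixed base features can be included by working in their orthogonal complement.

**Assumption 2 (Pure Noise)** *The dictionary is nonrandom and $y\sim N(0,I_n)$.*

Under this assumption every reported gain is spurious. Since $\|y\|^2/n\to1$, gains can be read as fractions of variance explained.

**Theorem 3 (The Capacity of One Greedy Step)** *Consider any sequence of triples $(n,p,t)$ with $t\to\infty$, $n/t\to\infty$ and $p/t\to\infty$. Let*
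$$\Phi=1-(t/p)^{2t/n}.$$
*Under Assumption 2 the following hold.*

*(a) For any dictionaries with $|\mathcal G|\le p$, with probability tending to one,*
$$\max_{S\subseteq\mathcal G,\ |S|\le t}\ \frac1n\|P_{\operatorname{span}S}\,y\|^2\le(1+o(1))\Phi.\tag{1}$$

*(b) There are dictionaries with $|\mathcal G|\le p$ and nonrandom vectors $g^\star$ such that, with probability tending to one, every OLS path has a step $T$ with $(1-o(1))t\le T\le t$ and*
$$\widehat\Delta_T=\widehat\Delta(g^\star\mid V_{T-1})=(1+o(1))\Phi,\qquad \sum_{r<T}\widehat\Delta_r=o(\Phi).\tag{2}$$

Part (a) is the standard counting bound. Part (b) is our contribution.

**Remark 4 (The Collapse Does Not Persist)** *At the first step, $n\widehat\Delta(g^\star\mid V_0)$ has the $\chi_1^2$ distribution. At step $T$ the same feature has asymptotically the largest gain that any $t$ features could achieve jointly. The vector $g^\star$ is not itself in our dictionary. The feature selected at step $T$ is a multiple of it modulo $V_{T-1}$, so adding either one gives the same model.*

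### 2.2. Interpolation and Random Designs

The theorem determines how many features are needed for one step to fit everything.

**Corollary 5 (The Threshold for One-Step Interpolation)** *Let $p=p_n$. Under Assumption 2, there are dictionaries with $|\mathcal G|\le p$ for which $\max_r\widehat\Delta_r\to1$ in probability if and only if $p/n\to\infty$. In that case the large step can be made to occur among the first $o(n)$.*

The inflation also occurs in the i.i.d. sampling model of [12], with the features fixed before any data are seen. The response can be bounded.

**Corollary 6 (Independent Samples and General Noise)** *For every $\delta\in(0,1)$ there is a $C$ with the following property. If $t\ge C$ and $p\ge Ct$, there are a finite set $\mathcal X$ and at most $p$ functions on it such that the following holds. Let $X$ be uniform on $\mathcal X$, and let $Y$ be independent of $X$ with mean $0$ and variance $1$. For all large $n$, OLS on $n$ independent copies of $(X,Y)$ satisfies*
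$$\Pr\Big(\max_{r\le t}\widehat\Delta_r>(2-\delta)\frac{t\log(p/t)}n\Big)\ge1-\delta.$$

## 3. The Dictionary: Methods

We summarize the construction here. Appendix B gives the definitions and Appendix C the proofs.

The dictionary consists of $k$ blocks and a trigger. A typical block takes $h+4$ steps, where $h\to\infty$ and $kh\sim t$. OLS may interleave the blocks.

**Construction Summary:**

1. **Key:** The first choice in a block reads the signs of some noise coordinates, including a coordinate $e$ shared by all blocks. It exposes a smaller dictionary built for those signs.
2. **Silencer:** The next choice makes the residual almost orthogonal to a fixed vector $\nu$.
3. **Recorders:** Each of the next $h$ choices finds a codeword well correlated with a fresh portion of the noise. The codeword enters with a tiny weight, so that noise stays unfitted. Codeword number $j$ carries a label proportional to $j\nu$, which keeps the losers' gains small.
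4. **Gate and canceller:** Two more steps remove the sum of the selected labels. They tie the sum of the selected codewords to a fixed *carrier* vector $a$.
5. **Trigger:** When the blocks have finished, OLS selects one of two features whose difference is proportional to the sum $g^\star$ of the carriers. The other then has the gain in (2).

Only $O(t/h)=o(t)$ steps in the typical blocks do anything other than record. This is why the leading constant is attained.

## 4. Implications

### 4.1. Reading Feature Gains

Table 1: **Worst-case spurious gain, to first order.** The conditions of Theorem 3 are assumed, with $\log p=o(n)$. The first-step values follow from [15].

| Regime | First step | Largest of the first $t$ steps | Best subset of size $t$ |
|---|---|---|---|
| $t\log(p/t)\ll n$ | $2\log(p)/n$ | $2t\log(p/t)/n$ | $2t\log(p/t)/n$ |
| $t\log(p/t)\sim Rn$ | $o(1)$ | $1-e^{-2R}$ | $1-e^{-2R}$ |
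| $t\log(p/t)\gg n$ | $o(1)$ | $1$ | $1$ |

With known noise variance, $n\widehat\Delta_T$ is the squared $z$-statistic of the entering feature. Consider intervals of the form "estimate $\pm K$ standard errors", where $K$ depends only on $(n,p,t)$. Simultaneous validity along the first $t$ OLS steps requires $K^2\ge(1-o(1))n\Phi$. By (1), a multiplier of the same asymptotic size protects against every way of choosing $t$ features. Knowing that the selector was greedy therefore saves nothing to first order.

The max-$|t|$ test [3] compares the entering statistic with the maximum that fresh noise would produce. Simulations in [13] show it becoming conservative along a null path. With known variance, its squared critical value at level $\alpha/t$ is at most $2\log(2pt/\alpha)$. For fixed $\alpha$ this is $o(n\Phi)$ in every row of Table 1. On our dictionaries the test thus rejects with probability tending to one, even after a Bonferroni correction over steps.

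### 4.2. Scope of the Result

Theorem 3 concerns exact maximization over a worst-case dictionary. It does not contradict the first-step bound in [12]. It also makes no claim about LinFE's particular grammar or its validation-based stopping rule.

Our dictionaries are extremely collinear, and some near-collinearity is unavoidable. Let $\gamma$ be the smallest eigenvalue of the Gram matrix of the normalized features $g_1,\dots,g_T$. Das and Kempe [6] show that the joint gain of any of these features, given others among them, is at most $1/\gamma$ times the sum of their individual gains. Hence $\widehat\Delta_{T-1}+\widehat\Delta_T\le2\widehat\Delta_{T-1}/\gamma$, and (2) forces $\gamma\to0$.

## Appendix A. Related Work

**Spurious Correlation and Compression.** Zhang [15] gives the sharp worst-case correlation of noise with one of $p$ features, which settles the first step. Fan, Shao and Zhou [9] study its best-subset analogue. The expression $1-e^{-2R}$ comes from Shannon's Gaussian distortion-rate function. Sparse regression codes attain it with a sequential encoder [14], whose improvement is spread over many steps. We borrow their arrangement of one codeword per section.

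**Post-Selection Inference.** The closest lower bounds we know concern the largest $z$-statistic over *all* submodels. Berk et al. [2] give designs where it is about $0.6363\sqrt p$. For models of size $t$, Bachoc et al. [1] bound its expectation by $\sqrt{2t\log(6p/t)}$, and their Proposition 4.2 gives lower bounds reaching order $\sqrt t$. These results do not require any greedy rule to visit the offending model. Theorem 3 attains the logarithmic factor and the leading constant on the OLS path itself. The conditional tests of [13] account for the whole path and remain valid.

**Suppressor Variables.** It is classical that a feature can become useful only after others have entered. See [11] for examples and [6] for spectral bounds. Those examples use a response tailored to the features. Here one dictionary must produce the jump for most directions of $y$.

**Adaptive Overfitting.** Freedman [10] shows that screening and refitting can make noise look significant. Dwork et al. [8] overfit by summing features with signs learned from the data. Our final direction is a sum of this kind, and the difficulty is to make an unmodified greedy rule assemble it without fitting it along the way. Ordering comparisons by powers of a small parameter is the perturbation method of linear programming [4].

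## Appendix B. Extended Construction and Theoretical Details

Throughout, we are far enough along the sequence $(n,p,t)$. The letter $c$, without indices, denotes positive absolute constants that may change between occurrences.

### B.1. Parameters and Codebook

Set
$$L=\log(p/t),\qquad d=\lfloor\min\{n/t,L^2\}\rfloor,\qquad\Gamma=d(1-e^{-2L/d}).$$
We have $\frac12\min\{d,L\}\le\Gamma\le\min\{d,2L\}$, and
$$\Gamma\to\infty,\qquad\Gamma\le d\le4\Gamma^2,\qquad t\Gamma\sim n\Phi.\tag{S.1}$$
For the last relation, either $d\sim n/t$, or $n/t>L^2$ and both sides are asymptotic to $2tL$. Define
$$D=\lfloor\sqrt\Gamma\rfloor,\quad A=\sqrt D,\quad h=\lfloor\min\{A,\sqrt t\}\rfloor,\quad k=\lfloor(1-h^{-1/2})t/h\rfloor,$$
$$m=2\lfloor e^{L-L^{7/8}}\rfloor,\qquad\Lambda=\Gamma^2,\qquad M=\lceil10A\Lambda m\rceil.$$
Then $h\to\infty$, $kh\sim t$ and $\log m\sim L$.

We use Theorem II.3 of [15]. It states that the largest absolute inner product of a fixed unit vector with $q$ independent uniform unit vectors in $\mathbb R^d$, divided by $(1-q^{-2/(d-1)})^{1/2}$, tends to $1$ in probability as $q\to\infty$, uniformly in $d\ge2$.

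Take $q=m/2$ and adjoin the negatives of these vectors. Averaging over their choice gives a deterministic set of unit vectors $c_1,\dots,c_m$, closed under negation, such that
$$\mu:=\mathbb E_{\xi\sim N(0,I_d)}\max_j\langle\xi,c_j\rangle\ge(1-o(1))\sqrt\Gamma.\tag{S.2}$$
In particular, $\mu/A\to\infty$.

A *net* of a Euclidean space $U$ will mean a maximal set $\Omega$ of unit vectors with $\|\omega\pm\omega'\|>1/100$ for distinct members. Its members are pairwise nonparallel, and $|\Omega|\le201^{\dim U}$. For any $z\in U$, projecting onto the best member leaves a residual of norm at most $\|z\|/100$.

### B.2. The Features

Choose mutually orthogonal subspaces $\mathbb Re,U_0,E_1,\dots,E_k$ of $\mathbb R^n$, with $\|e\|=1$ and $\dim U_0=D$. Each $E_x$ is a copy of the orthogonal sum
$$E=U\oplus\operatorname{span}(v_1,\dots,v_b,\nu,a)\oplus W_1\oplus\dots\oplus W_h.$$
Here $\dim U=9D$, $\dim W_i=d$, $b=(116+49h)D$, and the listed vectors are orthonormal. We omit the block index $x$ when possible.

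Let $\Omega$ and $\Omega_0$ be nets of $U$ and $U_0$. Let $c_{i1},\dots,c_{im}$ be a copy of the codebook in $W_i$. Partition $\{1,\dots,b\}$ into sets with
$$|B_0|=100D,\qquad|B_1|=\dots=|B_h|=49D,\qquad|B_{h+1}|=16D.$$
For signs $s=(s_0,\dots,s_b)\in\{\pm1\}^{b+1}$, define the orthonormal vectors
$$u_i=|B_i|^{-1/2}\sum_{\ell\in B_i}s_\ell v_\ell,\qquad0\le i\le h+1.$$

Let $\eta>0$ be a small parameter, chosen last. The *inner dictionary* $\mathcal I(s)$ consists of the following vectors.

| Name | Vector | Range |
|---|---|---|
| Silencers | $u_0+\phi\nu$ | $\phi\in[-1,1]\cap M^{-1}\mathbb Z$ |
| Recorders | $u_i+\eta^2(c_{ij}+\Lambda j\nu)$ | $1\le i\le h$, $1\le j\le m$ |
| Gate | $u_{h+1}$ | |
| Cancellers | $u_{h+1}+\eta^2\sum_{i=1}^hu_i+\eta^4(\Lambda\lambda\nu+s_0ha)$ | $\lambda\in\{1,\dots,hm\}$ |

The *keys* are
$$K(\omega,s)=\omega+\eta s_0e+\sum_{\ell=1}^b\eta^{6\ell}s_\ell v_\ell,\qquad\omega\in\Omega.$$
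With $\kappa=6b+6$, the features of a block are
$$K(\omega,s)-\eta^\kappa g,\qquad\omega\in\Omega,\quad s\in\{\pm1\}^{b+1},\quad g\in\mathcal I(s)\cup\{0\}.\tag{S.3}$$
Finally, put $g^\star=\sum_{x=1}^ka_x$. The *trigger features* are $\omega$ and $\omega+\eta g^\star$, for $\omega\in\Omega_0$. The dictionary $\mathcal G$ consists of all block features and all trigger features.

**Size.** Since $b=O(\Gamma^{3/4})=O(L^{3/4})$,
$$|\mathcal G|\le k|\Omega|2^{b+1}(2M+2hm+3)+2|\Omega_0|\le tm\,e^{O(L^{3/4})}\le p.$$

**Dimension.** Since $d\ge D^2$, we have $\dim E=hd(1+O(1/D))$. Using $h^{-1/2}\ge D^{-1/4}$, the total dimension is at most
$$(1-h^{-1/2})(1+O(1/D))\,td+D+1\le td\le n.$$

### B.3. Limiting Scores

Call $(n\widehat\Delta(g\mid V))^{1/2}$ the *score* of $g$. In Lemmas 7 and 9, the triple $(n,p,t)$ and the response $y$ are fixed while $\eta\to0$.

**Lemma 7 (Limiting Spans)** *Let $S$ be a finite set of vectors that are polynomials in $\eta$.*

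*(i) As $\eta\to0$ from either side, $\operatorname{span}S$ converges to a subspace $\mathcal V(S)$. Hence every feature has a limiting score given $S$.*

*(ii) If the spaces $\mathcal V(S_j)$ are mutually orthogonal, then $\mathcal V(\bigcup_jS_j)=\bigoplus_j\mathcal V(S_j)$.*

*(iii) Suppose that $g\equiv\eta^q(z+o(1))$ modulo $\operatorname{span}S$, with $z\notin\mathcal V(S)$. Then the limiting score of $g$ is the score of $z$ given $\mathcal V(S)$.*

*(iv) Suppose that $S\cup\{g\}$ consists of features of block $x$, and $\mathcal V(S)\subseteq E_x$. Then $\mathcal V(S\cup\{g\})$ either lies in $E_x$ or equals $\mathcal V(S)\oplus\mathbb Re$.*

### B.4. Good Blocks

**Definition 8 (Good Blocks and Regular Responses)** *A block is good if:*

- *(G1) $2.5A\le\|P_Uy\|\le4A$ and $\|P_Ey\|\le\Gamma^{3/2}$.*
- *(G2) $|\langle y,z\rangle|\le A/4$ for each $z\in\{v_1,\dots,v_b,\nu,a\}$.*
- *(G3) $|B_i|^{-1/2}\sum_{\ell\in B_i}|\langle y,v_\ell\rangle|$ lies in $[7A,9A]$ for $i=0$, in $[5A,6A]$ for $1\le i\le h$, and in $[3A,4A]$ for $i=h+1$.*
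- *(G4) $\max_j\langle y,c_{ij}\rangle\ge\mu-A$ for $1\le i\le h$.*

*The response is regular if $0<|\langle y,e\rangle|\le A/2$, $\ 0.9A\le\|P_{U_0}y\|\le1.1A$, no $\langle y,v_\ell\rangle$ vanishes, and $|\langle y,\omega\rangle|$ has a unique maximizer in each net.*

All these conditions are invariant under $y\mapsto-y$.

**Lemma 9 (The Path Before the Trigger)** *Let $y$ be regular. For all sufficiently small $\eta>0$, every OLS path eventually selects a trigger feature. Let $S_x$ be the features it selects from block $x$ before first doing so.*

*(i) For every block, $\mathcal V(S_x)\subseteq E_x$ and $|S_x|\le\dim E$.*

*(ii) For every good block, $|S_x|=h+4$, and $\tilde a_x=(I-P_{\mathcal V(S_x)})a_x$ satisfies*
$$\|\tilde a_x\|^2=\frac1{h+1},\qquad\operatorname{sign}(\langle y,e\rangle)\,\langle y,\tilde a_x\rangle\ge\frac h{h+1}(\mu-2A).\tag{S.4}$$

## Appendix C. Proofs

**Proof [Lemma 7]**

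(i) Take a maximal subset of $S$ that is independent over the rational functions of $\eta$. It is a basis of the span for all small $\eta\ne0$. Its exterior product has the form $\eta^q(\psi+O(\eta))$ with $\psi\ne0$. Decomposable multivectors form a closed set, so $\psi$ represents a subspace of the same dimension. This subspace is the limit from both sides. Gains are differences of squared norms of projections, so they converge too.

(ii) The left side contains every $\mathcal V(S_j)$, and its dimension is at most the sum of their dimensions.

(iii) Scores are unchanged by rescaling a feature or by adding an element of the span. The residual of $z+o(1)$ converges to the nonzero vector $(I-P_{\mathcal V(S)})z$.

(iv) In (S.3), $e$ is multiplied by $\eta$ and every other term by an even power of $\eta$. Replacing $\eta$ by $-\eta$ therefore applies the reflection that negates $e$ and fixes $e^\perp$. By (i), $\mathcal V(S\cup\{g\})\subseteq E_x\oplus\mathbb Re$ is invariant under this reflection. So it either lies in $E_x$ or contains $e$. It also contains $\mathcal V(S)$ with codimension at most one, which gives the claim. ■

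**Proof [Lemma 9]**

There are finitely many pairs of a selected set and a candidate. Thus one sufficiently small bound on $\eta$ serves for all the comparisons below. In particular, OLS always selects a feature of maximal limiting score.

**1. Separation of the blocks:** Put $\tau=\max_{\omega\in\Omega_0}|\langle y,\omega\rangle|$. Regularity gives $A/2<\tau<2A$. Until a trigger feature is selected, the best trigger feature has limiting score $\tau$. Every feature selected before then has limiting score at least $\tau$.

Suppose inductively that each block's limiting span lies in its own $E_x$. By Lemma 7(ii) and (iv), a candidate that would break this property adds the direction $e$. Its limiting score is $|\langle y,e\rangle|<\tau$, so it is not selected. Each selection therefore adds one dimension inside some $E_x$. This proves (i) and shows that a trigger feature is eventually selected.

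Now fix a good block. Before the trigger, its features of limiting score at most $A/2$ cannot be selected. Also, the trigger cannot be selected while this block offers a limiting score of at least $2A$. We follow the block's selections in order, allowing steps in other blocks between them.

Let $\omega^*$ be the best member of the block's net. Both the OLS rule and (S.4) are invariant under $y\mapsto-y$, so we may assume $\langle y,\omega^*\rangle>0$. By (G1), $\langle y,\omega^*\rangle>2A$.

**2. The key:** Before the block's first selection, the current span $V$ is orthogonal to $E$. Put $\tilde e=(I-P_V)e$, which tends to $e$ by Step 1. The feature (S.3) has score
$$\frac{\big|\langle y,\omega\rangle+\eta s_0\langle y,\tilde e\rangle+\sum_\ell\eta^{6\ell}s_\ell\langle y,v_\ell\rangle-\eta^\kappa\langle y,g\rangle\big|}{\big(1+\eta^2\|\tilde e\|^2+\sum_\ell\eta^{12\ell}+O(\eta^{\kappa+6})\big)^{1/2}}.$$
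The denominators agree up to $O(\eta^{\kappa+6})$. Comparing successive powers of $\eta$, the winner has
$$\omega=\omega^*,\qquad s_0=\operatorname{sign}\langle y,e\rangle,\qquad s_\ell=\operatorname{sign}\langle y,v_\ell\rangle.$$
Fix these signs from now on. The quantities in (G3) are then the $\langle y,u_i\rangle$. By (G2) and (G3), $\langle y,g\rangle$ has a positive limit for every $g\in\mathcal I(s)$. The winner therefore has $g=0$, so it is the key $K^*=K(\omega^*,s)$.

**3. Features with other keys:** Steps 5 to 7 show inductively that the block's limiting span is always spanned by $\omega^*$ and some of the mutually orthogonal vectors
$$u_0+\phi^*\nu,\qquad u_1,\dots,u_{h+1},\qquad w-s_0ha,\tag{S.5}$$
where $|\phi^*|\le1$ and $w\in\bigoplus_iW_i$. Given such a span, consider a feature whose key is not $K^*$. After subtracting $K^*$, its leading coefficient is a nonzero multiple of $\omega-\omega^*$, of $e$, or of some $v_\ell$. We apply Lemma 7(iii) in each case.

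- For $\omega-\omega^*$, the limiting score is at most $\|P_Uy\|/100\le A/2$.
- For $e$, it is at most $A/2$ by regularity.
- The vector $v_\ell$ is orthogonal to all but one vector in (S.5). If $q$ is that vector normalized, then $|\langle v_\ell,q\rangle|\le1/(4A)$ and $|\langle y,q\rangle|\le10A$. The limiting score is at most $(A/4+5/2)/\sqrt{1-1/(16A^2)}\le A/2$.

None of these features is selected before the trigger.

**4. Reduction to the inner dictionary:** Modulo $K^*$, the remaining features are multiples of the members of $\mathcal I(s)$. We refer to them by those members, which lie in $E\ominus U$.

Let $H$ be the span of $K^*$ and the features selected from other blocks. The latter are orthogonal to $E$. After orthogonalization against them, $K^*$ has norm at least $1$, and its component in $E\ominus U$ is $O(\eta^6)$. Hence $\|P_HP_{E\ominus U}\|=O(\eta^6)$. It follows that
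$$P_{H+F}=P_H+P_F+O(\eta^6)$$
uniformly over subspaces $F\subseteq E\ominus U$. Up to $O(\eta^6)$, we may thus compute the gain of an inner vector given only the span $F$ of the inner vectors already selected.

We will use the following expansion. Let $u$ be a unit vector orthogonal to $F$ and to a fixed vector $z$, with $\langle y,u\rangle>0$. For $q\in\{2,4\}$, the score of $u+\eta^qz$ is
$$\frac{\langle y,u\rangle+\eta^q\langle y,(I-P_F)z\rangle}{(1+\eta^{2q}\|(I-P_F)z\|^2)^{1/2}}+O(\eta^6)=\langle y,u\rangle+\eta^q\langle y,\tilde z\rangle+o(\eta^q).\tag{S.6}$$
Here $\tilde z$ is the residual of $z$ against the limit of $F$.

**5. The silencer:** By (G3), the silencer $u_0$ has limiting score at least $7A$. The recorders have limiting scores in $[5A,6A]$, and the gate and cancellers in $[3A,4A]$. So the next selection is a silencer $u_0+\phi^*\nu$ of maximal limiting score.

The projection of $y$ onto $\operatorname{span}(u_0,\nu)$ has norm at most $10A$ and slope in $[-1,1]$. Some silencer makes an angle of at most $1/M$ with it. The residual in this plane therefore has norm at most $10A/M$, which gives
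$$\|\tilde\nu\|\ge1/\sqrt2,\qquad\Lambda|\langle y,\tilde\nu\rangle|\le1/m.\tag{S.7}$$
Adding the other vectors of (S.5) does not change $\tilde\nu$.

Call a vector *muted* if it has the form $z+\Lambda J\nu$, where $z\in\mathbb Ra\oplus\bigoplus_iW_i$, $\|z\|\le2h$ and $1\le|J|\le hm$. From now on its residual is the orthogonal sum $\tilde z+\Lambda J\tilde\nu$. By (G1) and (S.7), its score is at most
$$\frac{2h\Gamma^{3/2}+h}{\Lambda/\sqrt2}\le A/2.$$
The other silencers are congruent to multiples of the muted vector $\Lambda\nu$, so they are not selected.

**6. The recorders:** While some index $i\in\{1,\dots,h\}$ is unused, the block's best features are recorders with an unused index. By (S.6), the recorder selected for index $i$ has a $j=j_i$ maximizing
$$\langle y,c_{ij}\rangle+\Lambda j\langle y,\tilde\nu\rangle.$$
By (G4) and (S.7),
$$\langle y,c_{ij_i}\rangle\ge\mu-A-1.\tag{S.8}$$
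Each other recorder with this index is then congruent to $\eta^2$ times the muted vector $c_{ij}-c_{ij_i}+\Lambda(j-j_i)\nu$. Thus exactly one recorder is selected for each $i$, and it adds $u_i$ to the limiting span.

**7. The gate and the canceller:** Put $w=\sum_ic_{ij_i}$ and $\lambda^*=\sum_ij_i$. Then $\|w\|^2=h$ and $1\le\lambda^*\le hm$. Subtracting $\eta^2$ times the sum of the selected recorders from canceller $\lambda$ gives
$$u_{h+1}-\eta^4z_\lambda,\qquad z_\lambda=w-s_0ha+\Lambda(\lambda^*-\lambda)\nu.$$
By (G2), (S.7) and (S.8), every $\lambda$ satisfies
$$\langle y,\tilde z_\lambda\rangle\ge h(\mu-A-1)-hA/4-h\ge h(\mu-2A)>0.$$
By (S.6), the gate beats every canceller. It is selected next and adds $u_{h+1}$.

Canceller $\lambda$ is now congruent to $-\eta^4z_\lambda$. For $\lambda\ne\lambda^*$, the vector $z_\lambda$ is muted. For $\lambda=\lambda^*$, the limiting score is at least $h(\mu-2A)/\sqrt{h+h^2}\ge2A$. This canceller is selected and adds $w-s_0ha$.

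All remaining features of the block now have limiting score at most $A/2$. Until this point the block always offered at least $2A$. It therefore contributes exactly $h+4$ steps before the trigger.

**8. The carrier:** The vector $a$ is orthogonal to $\omega^*$ and to every vector in (S.5) but the last. Hence
$$\tilde a=a+\frac{s_0}{h+1}(w-s_0ha)=\frac{a+s_0w}{h+1}.$$
Its squared norm is $1/(h+1)$. By (G2) and (S.8), $s_0\langle y,\tilde a\rangle\ge h(\mu-2A)/(h+1)$. This proves (S.4). ■

**Proof [Theorem 3]**

**1. The upper bound:** For a fixed subspace $V$ of dimension $t$ and $t/n<\alpha<1$, Lemma 2.2 of [7] gives
$$\Pr\big(\|P_Vy\|^2\ge\alpha\|y\|^2\big)\le\Big(\frac{n\alpha}t\Big)^{t/2}\Big(\frac{1-\alpha}{1-t/n}\Big)^{(n-t)/2}\le\Big(\frac{\mathrm e\,n\alpha}t\Big)^{t/2}(1-\alpha)^{(n-t)/2}.\tag{S.9}$$
Fix $\delta>0$ and take $\alpha=1-\exp(-2(1+\delta)tL/n)$. Then $n\alpha/t\to\infty$ and $n\alpha/t\le2(1+\delta)L$. By concavity, $\alpha\le(1+\delta)\Phi$.

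Every span in (1) lies in one of at most $\binom pt\le\exp(t(L+1))$ fixed subspaces of dimension $t$. A union bound gives failure probability at most $\exp(-\delta tL+o(tL))\to0$. Since $\|y\|^2/n\to1$ in probability and $\delta$ is arbitrary, (a) follows.

**2. Bad blocks are rare:** For (b), use the dictionary of Appendix B. Each condition in (G1) to (G4) concerns a 1-Lipschitz function of $y$, whose mean lies at least $cA$ inside the permitted range. For (G3), the means are $\sqrt{2/\pi}$ times $10A$, $7A$ and $4A$. For the second part of (G1), we use $\dim E=O(\Gamma^{9/4})$.

There are $O(D^{3/2})$ conditions. Gaussian concentration shows that a block is bad with probability at most $\exp(-cD)$. Let $\mathcal B$ be the set of bad blocks. Since $\dim E$ is polynomial in $D$, the Cauchy–Schwarz and Markov inequalities give, after decreasing $c$,
$$\sum_{x\in\mathcal B}\big(1+\|P_{E_x}y\|\big)\le k\exp(-cD)\tag{S.10}$$
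with probability tending to one. The response is also regular with probability tending to one. Fix a $y$ with both properties, and let $\eta$ be small.

**3. The number of steps:** Let $T-1$ be the first step that selects a trigger feature. By Lemma 9,
$$(k-|\mathcal B|)h\le T\le k(h+4)+|\mathcal B|\dim E+2.$$
The left side is $(1-o(1))t$. The right side is at most
$$t\Big[(1-h^{-1/2})(1+4/h)+2d\exp(-cD)+2/t\Big]\le t,$$
because $d=O(D^4)$ and $h\le\min\{\sqrt D,\sqrt t\}$.

**4. The gain of $g^\star$:** Let $\omega_0$ be the best member of $\Omega_0$. Step $T-1$ selects $\omega_0$ or $\omega_0+\eta g^\star$. By Lemma 7(ii), the limiting span is then
$$\mathbb R\omega_0\oplus\bigoplus_x\mathcal V(S_x).$$
The residual of $g^\star$ against it is the orthogonal sum $\sum_x\tilde a_x$. For a bad block, $\|\tilde a_x\|\le1$ and $|\langle y,\tilde a_x\rangle|\le\|P_{E_x}y\|$. The good blocks contribute with a common sign by (S.4). Thus (S.10) yields
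$$\Big|\Big\langle y,\sum_x\tilde a_x\Big\rangle\Big|\ge(1-o(1))k\mu,\qquad\Big\|\sum_x\tilde a_x\Big\|^2\le\frac k{h+1}+k\exp(-cD)=(1+o(1))\frac kh.$$
By (S.1) and (S.2), the squared limiting score of $g^\star$ is at least
$$(1-o(1))kh\mu^2\ge(1-o(1))t\Gamma=(1-o(1))n\Phi.\tag{S.11}$$
These error terms depend only on $(n,p,t)$.

**5. OLS takes this gain:** The unselected member of the pair $\{\omega_0,\omega_0+\eta g^\star\}$ is congruent to $\pm\eta g^\star$ modulo $V_{T-1}$. It has exactly the gain of $g^\star$.

Every block feature had limiting score at most $\tau<2A$ at step $T-1$. By Lemma 7(ii), adding the direction $\omega_0$ leaves these limiting scores unchanged. The other trigger features have limiting score at most $\|P_{U_0}y\|\le1.1A$. Since $t\Gamma\gg A^2$, step $T$ selects the remaining member of the pair, and $\widehat\Delta_T=\widehat\Delta(g^\star\mid V_{T-1})$.

**6. Choosing $\eta$:** We have shown that, for each $y$ in an event of probability $1-o(1)$ and all sufficiently small $\eta>0$, every OLS path has such a step $T$ with $\widehat\Delta_T\ge(1-o(1))\Phi$. Here we enlarge the error term in (S.11) slightly to pass from limiting to actual scores.

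By Fatou's lemma, for each $(n,p,t)$ there is one nonrandom $\eta>0$ for which this holds with probability $1-o(1)$. Fix that value. Part (a) now gives $\sum_{r\le T}\widehat\Delta_r\le(1+o(1))\Phi$, and both statements in (2) follow. ■

**Proof [Corollary 5]**

Suppose $p/n\to\infty$. We may decrease $p$ so that $p\le n^2$. Take $t=\lfloor n/\sqrt{\log(p/n)}\rfloor$. The conditions of Theorem 3 hold and $t\log(p/t)/n\to\infty$, so $\Phi\to1$. Part (b) supplies a step $T=o(n)$ with $\widehat\Delta_T\to1$. No gain exceeds $\|y\|^2/n$.

Conversely, suppose $p\le Cn$ along a subsequence. Every nonzero gain equals $\langle y,q\rangle^2/n$ for one of at most $p2^p$ fixed unit vectors $q$. Apply (S.9) with $t=1$ and $\alpha=1-4^{-(C+1)}$. The probability that some gain reaches $\alpha\|y\|^2/n$ is at most
$$Cn\,2^{Cn}\sqrt{\mathrm e\,n}\;2^{-(C+1)(n-1)}\to0.$$
So the largest gain stays bounded away from $1$ along this subsequence. ■

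**Proof [Corollary 6]**

Apply Theorem 3(b) in dimension $N=\lceil t\log^2(p/t)\rceil$, where $N\Phi\sim2t\log(p/t)$. Put $\theta=(2-\delta)t\log(p/t)$. The theorem holds along every sequence with $t,p/t\to\infty$. So, once $C$ is large, there is a dictionary in $\mathbb R^N$ with the following property. With probability at least $1-\delta/2$, every OLS path lowers the residual sum of squares by more than $\theta$ at one of its first $t$ steps.

Regard these features as functions on $\mathcal X=\{1,\dots,N\}$. Given the sample, define
$$Z_n(x)=\sqrt{N/n}\sum_{i:X_i=x}Y_i,\qquad\Sigma_n=\operatorname{diag}\Big(\frac Nn\,\#\{i:X_i=x\}\Big)_{x\in\mathcal X}.$$
Fitting a set $S$ of features lowers the residual sum of squares by
$$\max_{f\in\operatorname{span}S}\big\{2\langle Z_n,f\rangle-f^\top\Sigma_nf\big\}.$$
This is continuous in $(Z_n,\Sigma_n)$ wherever $\Sigma_n$ is positive definite. At $\Sigma_n=I_N$ it equals $\|P_{\operatorname{span}S}Z_n\|^2$.

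Consider the set of $(Z,\Sigma)$ for which some greedy path of length $t$ has every drop at most $\theta$. It is a finite union of sets defined by weak inequalities between these continuous functions. It is therefore closed relative to $\{\Sigma\succ0\}$.

By the central limit theorem and the law of large numbers, $(Z_n,\Sigma_n)$ converges in distribution to $(Z,I_N)$ with $Z\sim N(0,I_N)$. The portmanteau theorem bounds the limit superior of the failure probability by $\delta/2$. ■
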